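# The Optimal Entropy of Subgraph-Consistent Probabilistic Symmetrization on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic symmetrization improves on group averaging by learning a more concentrated distribution over the node orderings of a graph. We determine how concentrated this distribution can be if it must remain *consistent* across sizes, meaning that it commutes with taking induced subgraphs, as group averaging does. Fix a degree bound $\Delta$ and a finite set of node attributes, and require consistency on all graphs of maximum degree at most $\Delta$. On every such graph with $n$ nodes and $m$ edges, the least possible entropy is $(n-m/\Delta)\log n+O(n)$. One sampler, which aggregates independent edge noise once and then sorts, attains this value on all these graphs simultaneously. On $\Delta$-regular graphs, the effective number of orderings therefore falls from $n!$ to $\sqrt{n!}\,e^{O(n)}$ and no further. The lower bound survives, up to $\varepsilon n\log n$, when consistency holds only to a small constant error and only up to a constant multiple of the input size. We also obtain the leading term for $\Delta=n^{o(1)}$ and for linear uniform hypergraphs of bounded degree.

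## 1 Introduction

An unconstrained base function $f$ can be made equivariant to a group by averaging over transformations of its input and output. Kim et al. [1] draw the transformations from a learned distribution:

$$\phi(\mathbf x)=\mathbb E_{g\sim p(g|\mathbf x)}\big[g\cdot f(g^{-1}\cdot\mathbf x)\big].\tag{1}$$

They prove that any equivariant $p$ retains the equivariance and universality of uniform group averaging. For graphs, $g$ is an ordering of the nodes. They attribute the success of the method to $p$ becoming concentrated, so that $f$ need not cope with all $n!$ orderings, and they monitor this with an entropy statistic. Among the limitations they list are generalization across input sizes and the need to fix a maximum size.

Group averaging has a further property that bears on these limitations. Ordering a graph and then deleting nodes gives the same distribution as deleting the nodes first. The symmetrization therefore introduces no distribution shift between small graphs and pieces of large ones. We call this property *consistency*, and ask how much concentration it permits.

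On the class of all graphs it permits none: Angel, Kechris and Lyons [2] proved that only the uniform distribution is consistent. Molecular graphs, however, have bounded degree. In that setting non-uniform consistent distributions exist with no cap on size [2, 3], but to our knowledge their optimal entropy has not been determined.

Our answer is that **each edge is worth $(\log n)/\Delta$ nats**, up to a total error of $O(n)$ for fixed $\Delta$, regardless of how the edges are arranged. The position of a node carries about $\log n$ nats. The optimal sampler divides this budget into $\Delta$ equal parts and shares one with each neighbor. The lower bound shows that cycles, cliques, global randomness and unlimited computation cannot improve on this. Its proof reduces the problem to fractional bin packing.

## 2 Consistent Probabilistic Symmetrization

Section 2.1 states the lower bounds and Section 2.2 the matching construction. Section 2.3 treats hypergraphs, and Section 2.4 compares with earlier results. Proofs are collected in Appendix A.1.

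**Problem Setup** Graphs are finite and simple. Node attributes come from a set of size $q$, and edges may carry arbitrary attributes. Isomorphisms preserve attributes. Let $\mathcal G_\Delta$ be the class of graphs of maximum degree at most $\Delta\ge1$. We write $\mathbf x[S]$ for an induced subgraph and $\mathbf x+\mathbf y$ for a disjoint union. Logarithms are natural.

A distribution $p$ assigns to each $\mathbf x\in\mathcal G_\Delta$ a law $p_{\mathbf x}$ on the linear orderings of its nodes. It is *equivariant* if every isomorphism $\mathbf x\to\mathbf y$ carries $p_{\mathbf x}$ to $p_{\mathbf y}$. It is *consistent* if it is equivariant and

$$p_{\mathbf x}|_S=p_{\mathbf x[S]}\qquad\text{for all }\mathbf x\in\mathcal G_\Delta\text{ and all node sets }S,\tag{2}$$

where $p_{\mathbf x}|_S$ is the law of the relative order of $S$. For a graph with $n$ nodes, the entropy saved over group averaging is

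$$D(p,\mathbf x)=\log n!-H(p_{\mathbf x}).$$

Consistency can also be expressed through the symmetrized model. Consider functions that assign a number to each $r$-tuple of distinct nodes of a numbered graph, such as link or motif scores. Call such a function *projective* if its value at a tuple is unchanged when all other nodes are deleted and the remaining ones are renumbered in increasing order.

**Proposition 1.** *An equivariant $p$ is consistent if and only if, for every $r$, Eq. (1) maps projective base functions to projective functions.*

*Proof.* See Appendix A.1.1. ∎

### 2.1 Entropy Lower Bound

The first result makes no assumption on how $p$ is parameterized or sampled.

**Theorem 1.** *Let $p$ be consistent on $\mathcal G_\Delta$. Every $\mathbf x\in\mathcal G_\Delta$ with $n\ge\Delta$ nodes and $m$ edges satisfies*

$$D(p,\mathbf x)\le\frac m\Delta\log\frac n\Delta+n\log q+16n .$$

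A term of size $n\log q$ is expected, since sorting by attribute is consistent.

A learned distribution would satisfy Eq. (2) only approximately, and only over a limited range of sizes. For fixed $\Delta$, this is enough to force almost the same leading term.

**Theorem 2.** *For all $\Delta,q$ and $\varepsilon>0$ there are $\gamma>0$, $M$ and $n_0$ with the following property. Let $n\ge n_0$, and let $p$ be equivariant with*

$$d_{\rm TV}\big(p_{\mathbf y}|_S,\;p_{\mathbf y[S]}\big)\le\gamma$$

*for all $\mathbf y\in\mathcal G_\Delta$ with at most $Mn$ nodes and all $S$. Then every $\mathbf x\in\mathcal G_\Delta$ with $n$ nodes and $m$ edges satisfies $D(p,\mathbf x)\le(m/\Delta+\varepsilon n)\log n$.*

*Proofs.* See Appendices A.1.2 and A.1.3. ∎

### 2.2 Optimal Equivariant Distribution

Fix an integer $1\le b\le\Delta$. We sample from the distribution $p^{(b)}$ as follows.

1. Regard each edge as a *port* of both its endpoints. Give each node $v$ another $\Delta-\deg v$ private ports.
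2. Give each port an independent uniform priority and an independent infinite string of fair bits.
3. Each node $v$ selects its $b$ ports of highest priority. It interleaves their strings, in priority order, to form the binary expansion of a score $Z_v\in[0,1]$.
4. Sort the nodes by score, breaking ties with independent node noise.

This is a noise-outsourced equivariant map in the sense of [1], with noise on edges as well as nodes. It does not depend on $n$.

**Theorem 3.** *The distribution $p^{(b)}$ is consistent on $\mathcal G_\Delta$. Every $\mathbf x\in\mathcal G_\Delta$ with $n$ nodes and $m$ edges satisfies*

$$D(p^{(b)},\mathbf x)\ge\kappa\,\frac m\Delta\log\frac n{\Delta^b}-4nb\log(eb).$$

*Here $\kappa=\kappa(b,\Delta)\le1$ satisfies $\kappa\ge\max\{\frac12,\,1-\frac1{\sqrt{2b}}\}$, and $\kappa=1$ when $b=\Delta$.*

Let $D^*(\mathbf x)$ be the supremum of $D(p,\mathbf x)$ over all $p$ that are consistent on $\mathcal G_\Delta$. The supremum includes distributions tailored to the particular graph $\mathbf x$.

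**Corollary 1.** *Fix $q$. The following hold uniformly over $\mathbf x\in\mathcal G_\Delta$ with $n$ nodes and $m$ edges.*

1. *For fixed $\Delta$, $D^*(\mathbf x)=\frac m\Delta\log n+O(n)$. The single distribution $p^{(\Delta)}$ is within $O(n)$ of optimal on every $\mathbf x$.*
2. *For $\Delta=n^{o(1)}$, $D^*(\mathbf x)=\frac m\Delta\log n+o(n\log n)$.*
3. *For all $\Delta\le n$, $\;\frac m{2\Delta}\log\frac n\Delta-4n\le D^*(\mathbf x)\le\frac m\Delta\log\frac n\Delta+n\log q+16n$.*

*Proofs.* See Appendix A.1.4. ∎

### 2.3 Hypergraphs

An induced subhypergraph keeps the hyperedges contained in the chosen node set. A hypergraph is *linear* if any two hyperedges share at most one node.

**Theorem 4.** *Fix $r\ge3$ and $\Delta$, and consider unattributed $r$-uniform hypergraphs of maximum degree at most $\Delta$, with $n$ nodes and $m$ hyperedges. One consistent distribution satisfies $D\ge\frac m\Delta\log n-O(n)$ on all of them. Every consistent distribution satisfies $D\le\frac m\Delta\log n+O(n)$ on the linear ones.*

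*Proof.* See Appendix A.1.5. ∎

### 2.4 Relation to Earlier Results

The closest work is by Angel, Kechris and Lyons [2], who introduced consistent random orderings. Their Theorem 3.2 pads each node to degree $\Delta$ and sums independent Gaussians over its edges, which gives total variation distance $\Omega(1/\Delta)$ from uniform. Our sampler borrows their padding and changes how the noise is combined.

Balister, Bollobás and Janson [3, Theorem 2.2] give a related construction. It amounts to sorting a Gaussian vector of covariance $I+aA$, where $A$ is the adjacency matrix and $0<a<1/\Delta$ is fixed. By data processing, it saves at most $-\frac12\log\det(I+aA)=O(n)$ nats. For fixed $\Delta$ and $m=\Omega(n)$, Theorem 3 raises the saving to order $n\log n$, with the optimal constant.

For hypergraphs of bounded degree, [2, Remark 3.5] proposes a consistent construction and leaves its non-uniformity unproved. Theorem 4 uses their idea of zero-sum noise on hyperedges and gives a construction that is provably non-uniform.

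## 3 Examples

For unattributed graphs, the immediate lower bound comes from independent sets, which a consistent distribution must order uniformly. The table compares the coefficients of $n\log n$ in the entropy, for fixed $\Delta\ge2$.

| Graph | Independent-set bound | Optimum | Group averaging |
|---|---|---|---|
| $\Delta$-regular bipartite | $1/2$ | $1/2$ | $1$ |
| Disjoint copies of $K_{\Delta+1}$ | $1/(\Delta+1)$ | $1/2$ | $1$ |
| Path | $1/2$ | $1-1/\Delta$ | $1$ |

For average degree $2$ and $\Delta=4$, which is roughly the molecular setting, the optimal coefficient is $3/4$.

The law also describes the inputs that the base function receives. Automorphisms act freely on orderings and preserve $p_{\mathbf x}$, so the relabeled graph $g^{-1}\cdot\mathbf x$ has entropy $H(p_{\mathbf x})-\log|\mathrm{Aut}(\mathbf x)|$. A connected graph in $\mathcal G_\Delta$ has at most $n\Delta^{n-1}$ automorphisms. For connected graphs and fixed $\Delta,q$, the least entropy of the input to $f$ is thus also $(n-m/\Delta)\log n+O(n)$.

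## 4 Conclusion

On graphs of bounded degree with finitely many node attributes, probabilistic symmetrization can be consistent across all sizes and still remove a constant fraction of the entropy of group averaging. Asymptotically, the best fraction is the average degree divided by $2\Delta$, so it never exceeds one half. A single aggregation step attains it, and no larger network can improve the leading term while remaining consistent. Appendix A.3 describes what remains open.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Proposition 1 (Section 2)

Let $\mathbf x^\sigma$ be $\mathbf x$ with each node $v$ renamed by its rank $\sigma(v)$. Eq. (1) reads

$$\phi(\mathbf x)_{v_1,\dots,v_r}=\mathbb E_{\sigma\sim p_{\mathbf x}}\,f(\mathbf x^\sigma)_{\sigma(v_1),\dots,\sigma(v_r)}.$$

Put $S=\{v_1,\dots,v_r\}$. If $f$ is projective, the integrand is unchanged when $(\mathbf x,\sigma)$ is replaced by $(\mathbf x[S],\sigma|_S)$. Eq. (2) then shows that $\phi$ is projective.

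Conversely, $f(\mathbf x)_{i_1,\dots,i_r}=\mathbf 1\{i_1<\dots<i_r\}$ is projective. Its symmetrization is the probability that $v_1,\dots,v_r$ appear in this order, and projectivity of these probabilities is Eq. (2). ∎

#### A.1.2 Proof of Theorem 1 (Section 2.1)

Fix a consistent $p$ and an integer $n\ge\Delta$. We first replace the entropy of an ordering by a graph parameter that is additive over disjoint unions. A *set of twins* is an independent set $T$ such that every permutation of $T$, extended by the identity, is an automorphism.

**Lemma 1.** *There is an isomorphism-invariant function $h:\mathcal G_\Delta\to[0,\infty)$ with $h(\emptyset)=0$ such that:*

* *(a) for every $\mathbf y$, the function $S\mapsto h(\mathbf y[S])$ is nondecreasing and submodular;*
* *(b) $h(\mathbf y+\mathbf y')=h(\mathbf y)+h(\mathbf y')$;*
* *(c) if $T$ is a set of $\rho\le n$ twins in $\mathbf y$, then $h(\mathbf y)-h(\mathbf y-T)\ge\rho(\log\rho-3)$;*
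* *(d) a single node $v$ satisfies $\log n-3\le h(v)\le\log(n+1)$;*
* *(e) if $\mathbf x$ has $n$ nodes, then $h(\mathbf x)\le H(p_{\mathbf x})+n\log(2eq)$.*

*Proof.* Let $R$ consist of $n$ isolated nodes of each attribute. Sample an ordering from $p_{\mathbf y+R}$. For a node $v$ of $\mathbf y$, let $t_v\in\{0,\dots,n\}$ count the nodes of $R$ that share its attribute and precede it. Let $H_R(\mathbf y)$ be the joint entropy of the $t_v$. By consistency, $(t_v)_{v\in S}$ has entropy $H_R(\mathbf y[S])$. Define

$$h_{\mathbf z}(\mathbf y)=H_R(\mathbf y+\mathbf z)-H_R(\mathbf z),\qquad h(\mathbf y)=\inf_{\mathbf z\in\mathcal G_\Delta}h_{\mathbf z}(\mathbf y).\tag{3}$$

Then $h_{\mathbf z}(\mathbf y)$ is the conditional entropy of the values on $\mathbf y$ given those on $\mathbf z$. In particular, $h_{\mathbf z+\mathbf z'}\le h_{\mathbf z}$. By taking disjoint unions, we can therefore choose one $\mathbf z$ that approximates the infima for any finite list of graphs as closely as we wish.

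Property (a) holds for each $h_{\mathbf z}$, and hence for $h$. Property (b) follows from

$$h_{\mathbf z}(\mathbf y+\mathbf y')=h_{\mathbf z+\mathbf y'}(\mathbf y)+h_{\mathbf z}(\mathbf y')\quad\text{and}\quad h\le h_{\mathbf z+\mathbf y'}\le h_{\mathbf z}.$$

For (c), work in $\mathbf y+\mathbf z+R$. For $v\in T$, let $N(v)$ count the $u\in T$ with $t_u=t_v$. Condition on all values outside $T$ and on the multiset of values on $T$. By equivariance, all arrangements of this multiset are equally likely. Their number is at least $\rho!/\prod_{v\in T}N(v)$, so

$$h_{\mathbf z}(\mathbf y)-h_{\mathbf z}(\mathbf y-T)\ge\log\rho!-\sum_{v\in T}\mathbb E\log N(v).\tag{4}$$

Two twins and the $n$ nodes of $R$ with their attribute induce an edgeless graph, which is ordered uniformly. The two values thus coincide with probability $2/(n+2)$, giving $\mathbb EN(v)\le3$. By Jensen's inequality, the right side of (4) is at least $\rho(\log\rho-1-\log3)$. This proves (c).

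The upper bound in (d) holds because $t_v$ takes $n+1$ values. The lower bound follows from (b) and (c) applied to $n$ isolated copies of $v$.

For (e), suppose that $n_\tau$ nodes of $\mathbf x$ have attribute $\tau$. The values $t_v$ are determined by the ordering of $\mathbf x$ together with the multiset of values for each attribute. Hence

$$h(\mathbf x)\le H_R(\mathbf x)\le H(p_{\mathbf x})+\sum_\tau\log\binom{n+n_\tau}{n_\tau}.$$

The last sum is at most $\sum_\tau n_\tau\log(2en/n_\tau)\le n\log(2eq)$. ∎

An *attachment* is a graph $\mathbf y\in\mathcal G_\Delta$ with a root node $v$. We associate three numbers with it:

* its *size*, $j=\deg v$;
* its *information*, $\iota=h(v)+h(\mathbf y-v)-h(\mathbf y)$, which lies in $[0,h(v)]$;
* its *room*, $\rho=\min_{u\sim v}\big(\Delta-\deg_{\mathbf y-v}u\big)$, which lies in $[1,\Delta]$.

If $j=0$, then $\iota=0$ by (b), and we set $\rho=\Delta$.

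**Lemma 2.** *Consider attachments $(\mathbf y_i,v_i)$ whose roots have the same attribute and whose sizes sum to at most $\Delta$. If $\rho$ is their smallest room, then $\sum_i\iota_i\le\log(n/\rho)+4$.*

*Proof.* Let $Y$ be the disjoint union of the graphs $\mathbf y_i-v_i$. Add a set $T$ of $\rho$ twins, each joined to every $\mathbf y_i-v_i$ exactly as $v_i$ was. The conditions on size and room keep the resulting graph in $\mathcal G_\Delta$.

Fix $v\in T$. Submodularity gives $h(Y\cup v)-h(v)\le\sum_i\big(h(\mathbf y_i)-h(v)\big)$, and additivity gives $h(Y)=\sum_ih(\mathbf y_i-v_i)$. Together these imply

$$\sum_i\iota_i\le h(v)-\big(h(Y\cup v)-h(Y)\big).\tag{5}$$

By submodularity, the symmetry of the twins, and (c),

$$h(Y\cup v)-h(Y)\ge\frac{h(Y\cup T)-h(Y)}\rho\ge\log\rho-3.$$

The claim now follows from (d). ∎

Attachments thus behave like items placed in a bin of capacity $\Delta$, where each bin holds a limited amount of information. The next lemma says that uniformly distributed sizes waste no capacity.

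**Lemma 3.** *Let $w_0=0$ and $w_1,\dots,w_\Delta\ge0$. Suppose $\sum_iw_{j_i}\le B$ whenever the positive integers $j_i$, with repetition allowed, sum to at most $\Delta$. If $J$ is uniform on $\{0,\dots,d\}$ and $d\le\Delta$, then*

$$\mathbb Ew_J\le\frac B\Delta\,\mathbb EJ=\frac{Bd}{2\Delta}.$$

*Proof.* Assume $d\ge1$. For $0\le j\le\Delta$, let $F(j)$ be the largest value of $\sum_iw_{j_i}$ subject to $\sum_ij_i\le j$. Then $F$ is superadditive, $F(0)=0$, $F(j)\ge w_j$ and $F(\Delta)\le B$. Put $A_k=\sum_{j=1}^kF(j)$. For $1\le k<\Delta$,

$$2A_k=\sum_{j=1}^k\big(F(j)+F(k+1-j)\big)\le kF(k+1).$$

Hence $A_{k+1}\ge\frac{k+2}kA_k$, so $A_k/(k(k+1))$ is nondecreasing in $k$. At the endpoint,

$$2A_\Delta=\sum_{j=0}^\Delta\big(F(j)+F(\Delta-j)\big)\le(\Delta+1)B.$$

Therefore $\mathbb Ew_J\le A_d/(d+1)\le Bd/(2\Delta)$. ∎

*Proof of Theorem 1.* For each attribute $\tau$ and each $1\le j\le\Delta$, let $w^\tau_j$ be the supremum of

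$$\max\{0,\;\iota-\log(\Delta/\rho)\}$$

over attachments of size $j$ whose root has attribute $\tau$. These weights satisfy the hypothesis of Lemma 3 with $B=\log(n/\Delta)+4$. Indeed, take attachments of total size at most $\Delta$ and discard those that contribute zero. If any remain, Lemma 2 gives

$$\sum_i\big(\iota_i-\log(\Delta/\rho_i)\big)\le\log(n/\rho_{\min})+4-\log(\Delta/\rho_{\min})=B.$$

Now give the nodes of $\mathbf x$ independent uniform arrival times in $[0,1]$. Each node $v$, together with all earlier nodes, induces an attachment rooted at $v$. Denote its size, information and room by $J_v$, $\iota_v$ and $\rho_v$. Telescoping gives

$$h(\mathbf x)=\sum_v\big(h(v)-\iota_v\big).\tag{6}$$

Since $J_v$ is uniform on $\{0,\dots,\deg v\}$, Lemma 3 yields

$$\mathbb E\iota_v\le\frac{B\deg v}{2\Delta}+\mathbb E\log\frac\Delta{\rho_v}.\tag{7}$$

To bound the last term, condition on $v$ arriving at time $1-s$. For a neighbor $u$ of $v$, let $X_u$ be $\Delta$ minus the number of neighbors of $u$ that arrive before $v$. This variable stochastically dominates $\mathrm{Bin}(\Delta,s)$, so Chernoff's bound gives $\Pr(X_u\le s\Delta/2)\le e^{-s\Delta/8}$. If none of these at most $\Delta$ events occurs, then $\rho_v\ge s\Delta/2$. In all cases $\rho_v\ge1$. Hence

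$$\begin{aligned}\mathbb E\log\frac\Delta{\rho_v}&\le\int_0^1\log\frac2s\,ds+\log\Delta\int_0^1\min\{1,\Delta e^{-s\Delta/8}\}\,ds\\&\le1+\log2+\frac{8(1+\log\Delta)\log\Delta}\Delta\le9.\end{aligned}$$

Taking expectations in (6), and using (7), (d) and $m/\Delta\le n/2$, we get

$$h(\mathbf x)\ge n\log n-\frac m\Delta\log\frac n\Delta-14n.$$

Property (e), together with $\log(2e)<2$ and $\log n!\le n\log n$, completes the proof. ∎

#### A.1.3 Proof of Theorem 2 (Section 2.1)

We repeat the argument with a bounded number of large blocks in place of single nodes, so that only a bounded number of errors accumulate. We will choose constants $\beta,Q,M,\gamma,n_0$ in that order.

Define $R$, $H_R$ and $h_{\mathbf z}$ as in Lemma 1. Put $\lambda=\log(n+1)$ and $\omega=\gamma Mn\lambda+\log2$. Suppose $\mathbf y+R$ has at most $Mn$ nodes. By maximal coupling and Fano's inequality, the entropy of $(t_v)_{v\in S}$ under $p_{\mathbf y+R}$ is within $\omega$ of $H_R(\mathbf y[S])$. Each Shannon inequality among induced subgraphs of $\mathbf y$ therefore holds for $H_R$, with an error of $\omega$ per term.

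Below, $\eta$ denotes a quantity of the form $C(n\lambda/Q+\omega)$. The constant $C$ depends only on $\Delta,q,\beta$ and may change from line to line.

**Blocks.** Color $\mathbf x$ with $K=\Delta^2+1$ colors so that distinct nodes at distance at most two have different colors. Let $s=\lfloor\beta n\rfloor$. For each of the $K!$ orders of the colors, proceed as follows.

Let $J_v$ count the neighbors of $v$ that have an earlier color. Split each color class according to attribute and $J_v$. Cut each part into *blocks* of $s$ nodes and one remainder of fewer than $s$ nodes. List all these pieces color by color, and let the *past* of a piece be the subgraph induced by all earlier pieces.

Each block is independent, and all its nodes have the same number of neighbors in its past. We call that number its *size*. For each color order, the blocks cover at least $n-Kq(\Delta+1)s$ nodes. For a uniformly random color order, $J_v$ is uniform on $\{0,\dots,\deg v\}$.

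**Approximate additivity.** Let $W$ be the disjoint union of $\Delta$ copies of the past of every block, over all color orders, and $s$ isolated nodes of each attribute. It has at most $Cn$ nodes. Write $iW$ for $i$ disjoint copies. We take $M$ large enough, in terms of $\Delta,q,\beta,Q$, that every graph used below has at most $Mn$ nodes after $R$ is added.

Put $e_i=H_R((i+1)W)-H_R(iW)$. Since $e_0\le Cn\lambda$ and $e_Q\ge-\omega$, some $0\le i<Q$ satisfies $e_i-e_{i+1}\le\eta$. Fix $\mathbf z=iW$. Then

$$2h_{\mathbf z}(W)-h_{\mathbf z}(2W)=e_i-e_{i+1}\le\eta.$$

Up to $O(\omega)$, the left side is the mutual information between the values on two copies of $W$, conditional on those on $\mathbf z$. By data processing,

$$h_{\mathbf z}(\mathbf y+\mathbf y')\ge h_{\mathbf z}(\mathbf y)+h_{\mathbf z}(\mathbf y')-\eta\tag{8}$$

for all induced subgraphs $\mathbf y,\mathbf y'$ of $W$.

**Entropy of a block.** Every block $T$ satisfies

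$$s(\log s-3)-\eta\le h_{\mathbf z}(T)\le s\lambda+\eta.\tag{9}$$

The upper bound counts possible values. For the lower bound, apply the argument for (4) in $T+\mathbf z+R$. The ordering of $T$ and the nodes of $R$ with its attribute is within $\gamma$ of uniform. This changes $\sum_v\mathbb E\log N(v)$ by at most $\gamma s\log s\le\omega$.

**Packing.** For a block $T$ with past $P$, put

$$\iota=h_{\mathbf z}(T)+h_{\mathbf z}(P)-h_{\mathbf z}(\mathbf x[P\cup T]).$$

Blocks of size zero have $\iota\le\eta$ by (8).

Take blocks with a common attribute and with positive sizes summing to at most $\Delta$. They may repeat, and they may come from different color orders. Keep disjoint copies of their pasts, and identify the blocks with one another by arbitrary bijections. The resulting graph lies in $\mathcal G_\Delta$. Repeat the derivation of (5) with the common block in place of $v$ and with (8) in place of additivity. Monotonicity and (9) then give $\sum_i\iota_i\le s\lambda+\eta$.

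For $j\ge1$, let $w_j^\tau$ be the maximum of zero and the values $\iota$ of all blocks with attribute $\tau$ and size $j$. Lemma 3 applies with $B=s\lambda+\eta$. Averaging over color orders,

$$\mathbb E\sum_{\text{blocks}}\iota\le\frac1s\sum_v\mathbb Ew^{\tau(v)}_{J_v}+\eta\le\frac m\Delta\lambda+\eta,$$

where $\tau(v)$ is the attribute of $v$.

**Conclusion.** Telescope $h_{\mathbf z}(\mathbf x)$ over the pieces. Each remainder contributes at least $-\omega$, and each block contributes $h_{\mathbf z}(T)-\iota$. Hence

$$h_{\mathbf z}(\mathbf x)\ge\big(1-Kq(\Delta+1)\beta\big)\,n(\log s-3)-\frac m\Delta\lambda-\eta.$$

The argument for Lemma 1(e) gives $h_{\mathbf z}(\mathbf x)\le H(p_{\mathbf x})+n\log(2eq)+\eta$.

We may assume $\varepsilon<1$. Choose $\beta=\varepsilon/(3Kq(\Delta+1))$. Next choose $Q$ large, then $M$ as above, and then $\gamma$ small, so that $\eta\le(\varepsilon/3)n\log n$ for all large $n$. Since $\log s=\log n-O(1)$, the remaining errors are $O(n)$. They are at most $(\varepsilon/3)n\log n$ once $n\ge n_0$. ∎

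#### A.1.4 Proof of Theorem 3 and Corollary 1 (Section 2.2)

**Consistency.** Equivariance is immediate. When we restrict to a node set $S$, an edge leaving $S$ is a port of exactly one node of $S$, so it plays the role of a private port. The scores on $S$ therefore have the same joint law as those generated from $\mathbf x[S]$.

**Shared edges.** Call an edge *shared* if both endpoints select it. Write the probability of this event as $\pi=\kappa b/\Delta$. One endpoint selects the edge with probability $b/\Delta$, so $\kappa\le1$. If $b=\Delta$, then $\kappa=1$. If $b=1$, then $\pi=1/(2\Delta-1)$ and $\kappa\ge1/2$.

For $b<\Delta$, represent higher priorities by smaller uniform numbers. The edge is shared exactly when its number is below $\min(U,U')$, where $U$ and $U'$ are the $b$-th smallest numbers among the other ports of the two endpoints. These are independent $\mathrm{Beta}(b,\Delta-b)$ variables, with mean $b/\Delta$ and variance at most $b/\Delta^2$. Thus

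$$\pi=\mathbb E\min(U,U')=\frac b\Delta-\frac12\mathbb E|U-U'|\ge\frac b\Delta\Big(1-\frac1{\sqrt{2b}}\Big).$$

This also gives $\kappa\ge1/2$ for $b\ge2$.

**Entropy.** Let $L=\lceil(\log_2n)/b\rceil$, and let $T_v$ consist of the first $bL$ bits of $Z_v$. Let $\Gamma$ record the shared edges and their priority ranks at both endpoints. For the sampled ordering $\sigma$,

$$H(\sigma)\le H(\Gamma)+H(T\mid\Gamma)+H(\sigma\mid T).$$

We bound the three terms in turn.

Each edge is shared with probability $\pi$, and it then has at most $b^2$ possible pairs of ranks. Since $m\pi\le nb/2$,

$$H(\Gamma)\le m\pi\log\frac{eb^2}\pi\le\kappa\frac m\Delta\,b\log\Delta+\frac{nb}2\log(2eb).$$

The vector $T$ is assembled from $nb$ strings of length $L$. Each shared edge identifies two of them, and these pairs are disjoint. Hence

$$H(T\mid\Gamma)\le(nb-m\pi)L\log2\le\Big(n-\kappa\frac m\Delta\Big)\log n+nb\log2.$$

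Given $T$, the ordering is determined except within groups of equal values. Given the priorities, $T_u$ and $T_v$ are independent and uniform unless $uv$ is shared, and each node lies on at most $b$ shared edges. The group containing $v$ thus has expected size at most $1+b+n2^{-bL}\le b+2$. Using $\log k!\le k\log k$ and Jensen's inequality,

$$H(\sigma\mid T)\le n\log(b+2).$$

Theorem 3 follows from these bounds, from $\log n!\ge n\log n-n$, and from

$$1+b\log2+\tfrac b2\log(2eb)+\log(b+2)\le4b\log(eb).$$

**The corollary.** All three upper bounds follow from Theorem 1. In part 1, graphs with $n<\Delta$ are absorbed by the error term. For the lower bounds, take $b=\Delta$ in part 1 and $b=1$ in part 3. In part 2, take $b=\min\{\Delta,b_n\}$, where $b_n\to\infty$ slowly enough that $b_n\log(eb_n\Delta)=o(\log n)$. ∎

#### A.1.5 Proof of Theorem 4 (Section 2.3)

**Construction.** Independently for each hyperedge, give its $r$ nodes one infinite bit string each. At each position, independently, the $r$ bits are uniform subject to having even sum. Any $r-1$ of the strings are then independent. Pad every node to $\Delta$ strings with private ones. Each node interleaves its strings in an independent uniform order, and the nodes are sorted by the resulting scores.

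Deleting a node turns the remaining strings of its hyperedges into private strings, so this distribution is consistent.

Truncate every string to $L=\lceil(\log_2n)/\Delta\rceil$ bits. The truncated scores are determined by the interleaving orders and by $(n\Delta-m)L$ bits. They are pairwise independent because $r\ge3$, so resolving equal values costs at most $n\log2$ nats, as in Appendix A.1.4. The entropy is therefore at most

$$n\log\Delta!+(n\Delta-m)L\log2+n\log2=(n-m/\Delta)\log n+O(n).$$

**Lower bound on entropy.** Linear hypergraphs of degree at most $\Delta$ are closed under induced subhypergraphs and disjoint unions. The proof of Lemma 1 therefore gives a function $h$ satisfying (a), (b), (d) and (e), with (c) needed only for isolated nodes.

Identifying the roots of several attachments preserves linearity. Eq. (5) and monotonicity thus give $\sum_i\iota_i\le\log(n+1)$ whenever the root degrees sum to at most $\Delta$. Let $w_j$ be the supremum of $\iota$ over attachments of root degree $j$. Lemma 3 applies with $B=\log(n+1)$.

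Use random arrival times as before, and let $d=\deg v$. If $v$ arrives at time $u$, linearity gives $J_v\sim\mathrm{Bin}(d,u^{r-1})$. For uniform $u$, the variable $u^{r-1}$ has a nonincreasing density $\psi$. We have

$$\Pr(J_v=j)=\frac1{d+1}\,\mathbb E\,\psi(\Theta_j),\qquad\Theta_j\sim\mathrm{Beta}(j+1,d-j+1).$$

The variables $\Theta_j$ increase stochastically with $j$, so these probabilities are nonincreasing. Hence the law of $J_v$ is a mixture of uniform laws on sets $\{0,\dots,k\}$ with $k\le d$.

Lemma 3 now gives $\mathbb E\iota_v\le(B/\Delta)\,\mathbb EJ_v$. Since $\sum_vJ_v=m$, Eq. (6) with (d) and (e) yields $D\le\frac m\Delta\log n+O(n)$. ∎

### A.2 Extended Related Work (Continued from Section 2.4)

**Symmetrization and size generalization** Dym, Lawrence and Siegel [4] bound the size of weighted frames that preserve continuity. That is a topological requirement at one input size, whereas consistency relates different sizes. Levin et al. [5] and Levin and Chandrasekaran [6] develop general frameworks for transferring models between sizes. Our results concern the cost of one specific compatibility requirement on the symmetrizing distribution.

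**Proof techniques** Several ingredients have earlier sources.

* Measuring positions against an exchangeable set of nodes appears in [3, Section 3].
* Inequality (5) is a form of entropic monogamy, as used for network correlations by Fritz [7].
* Deriving constraints from copies of part of a network is the idea behind the inflation technique [8].
* Lemma 3 is a fractional, dual form of the perfect packing theorem of Coffman et al. [9]. We included a direct proof.
* The choice of $\mathbf z$ in Appendix A.1.3 is the standard method of reducing correlation by conditioning, as in [10].

### A.3 Limitations (Continued from Section 4)

Consistency is a strong requirement, and a model can generalize across sizes on a particular task without it. We do not claim that the GIN sampler of [1] is consistent. The lower bounds describe what would be lost by making it so.

The results concern entropy. They do not directly bound the variance or accuracy of a trained base function, and the $O(n)$ terms can be substantial at benchmark sizes. The optimal sampler uses discontinuous bit operations, and we make no claim that gradient descent finds it.

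Two cases remain open. For polynomially large $\Delta$, Corollary 1 leaves a factor of two in the leading term. For hypergraphs that are not linear, we prove only that the saving in Theorem 4 is attainable.
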